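\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\M}{\mathbf M}
\newcommand{\LL}{\mathbf L}
\newcommand{\SSS}{\mathbf S}
\newcommand{\OO}{\mathbf O}
\newcommand{\one}{\mathbf 1}
\newcommand{\vs}{\boldsymbol\alpha}
\newcommand{\vc}{\boldsymbol\beta}
\newcommand{\SG}{\boldsymbol\Sigma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\pen}{\mathrm{pen}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Optimal Estimation and Detection of Anomalies in Signed Network Embedding}
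\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The embedding model of Zhang and Wang (2022) splits a signed network into a balance structure and a sparse anomaly effect. With $n$ nodes and anomaly rate $a_n$, their error bound for the anomaly effect has order $(na_n)^{-1/2}$. We replace it by the minimax rate $\min\{a_n,n^{-1/2}\}$, and by $(a_n/n)^{1/2}$ under the hypotheses of their anomaly detection theorem. The analysis covers every edge density and shows that the unknown balance structure costs nothing to first order. With $k=o(n)$ anomalous nodes and enough edges among them, the minimax Kullback--Leibler risk is $(1+o(1))k\log(n/k)$. Almost exact and exact recovery of these nodes are possible down to the sharp thresholds for a known balance structure. The estimators are based on a penalized likelihood and do not use $k$.
\end{abstract}

\section{Introduction}

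A signed network records whether each relation is friendly or hostile. Balance theory \citep{CH,Davis} predicts groups with positive edges inside and negative edges across, and real networks follow this prediction only in part. \citet{ZW} model the prediction and its violations together. Their parameter matrix is $\M=\LL+\SSS$, where the balance structure $\LL$ is a negative squared distance matrix and the anomaly effect $\SSS$ is sparse and of low rank.

Their main results, Theorems 1 and 2, bound the root mean squared errors for $\M$ and $\LL$ by $O(n^{-1/2})$, and the error for $\SSS$ by $O((na_n)^{-1/2})$. Here $a_n\to0$ is the anomaly rate. The entries of $\SSS$ have root mean square of order $a_n$, so the last bound is informative only when $na_n\gg n^{2/3}$. The bounds also weaken quickly in sparse networks. For the logit link and edge density $\rho$, they are at least of order $(\rho\sqrt n)^{-1}$.

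Other work on latent space models does not settle these points. \citet{MMY} obtain the rate $(n\rho)^{-1/2}$ for an inner product model with average degree at least of order $\log n$. The row-wise theory of \citet{Li} and \citet{TSH} requires every latent direction to have strength of order $n$, which excludes $a_n\to0$. For a sparse low rank matrix in Gaussian noise, with no background to estimate, \citet{YMB} give minimax rates up to constant or logarithmic factors. \citet{HWX} find sharp thresholds for recovering one homogeneous community when its size and both edge distributions are known. \citet{Bogerd} allow an inhomogeneous background but study testing.

This paper makes three contributions. First, we show that separating $\LL$ from $\SSS$ loses only an absolute constant, and that the constrained likelihood estimator has error $O((n\rho)^{-1/2})$ at every density. Second, we refit $\SSS$ with a penalty on the number $k$ of anomalous nodes. The refit attains the minimax rate, and its Kullback--Leibler risk is within a factor arbitrarily close to one of the minimax risk. The lower bounds hold even when $\LL$ is given, although the squared error in estimating $\LL$ can be far larger than that for $\SSS$. Third, we attain both thresholds of \citet{HWX} when the background, the number of anomalous nodes and their individual effects are all unknown. In a dense network, the number of anomalous nodes needed for a guarantee drops from $\gg n^{2/3}$ to $\gg\log n$.

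Several ingredients have known origins. The form of the penalty comes from \citet{BM}; see \citet{AG} for Kullback--Leibler rates in generalized linear models. Exact constants for sparse normal means are due to \citet{DJHS}, \citet{ABDJ} and \citet{WZ}, and the prior with one signal per block is standard in that literature. We use chaining with two metrics \citep{Dirksen}, a likelihood ratio bound in the spirit of \citet{Spok}, and withholding of nodes as in \citet{HWX} and \citet{GMZZ}.

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

We use the following notation. For a matrix $\mathbf X$, $\|\mathbf X\|_F$ is the Frobenius norm, $\|\mathbf X\|_{2\to\infty}$ the largest row norm, $\sigma_r(\mathbf X)$ the $r$th singular value, and $\supp(\mathbf X)$ the set of nonzero rows. The letter $\OO$ denotes an orthogonal matrix. Put $\phi(j)=j\log(en/j)$ and $\phi(0)=0$. Positive constants $c$ may change from place to place and depend only on the fixed quantities $C,G,\lambda,K_1,K_2,\gamma,\tau,\xi,\nu,\SG$ introduced below. A subscript, as in $c_\epsilon$, marks further dependence.

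\section{Signed Network Embedding}

\subsection{Embedding Model}

We observe independent edges $y_{ij}\in\{-1,0,1\}$, $1\le i<j\le n$, with laws $p(\cdot\mid m^*_{ij})$. For a known increasing link $f$ and known intercepts $d_1<d_0$,
\[
p(1\mid z)=f(d_1+z),\qquad p(0\mid z)=f(d_0+z)-f(d_1+z),\qquad p(-1\mid z)=1-f(d_0+z).
\]
Embedding matrices $\B=(\vc_1,\dots,\vc_n)^\top\in\R^{n\times K_1}$ and $\A=(\vs_1,\dots,\vs_n)^\top\in\R^{n\times K_2}$ define
\[
l_{ij}=-\|\vc_i-\vc_j\|^2,\qquad s_{ij}=\vs_i^\top\vs_j,\qquad \M=\LL+\SSS.
\]
Stars mark true values. The anomalous nodes form the set $T^*=\supp(\A^*)$, and $k=|T^*|$ unless $k$ indexes a parameter class. Write $\ell_y(z)=\log p(y\mid z)$, and let $\kl(z,z')$ be the Kullback--Leibler divergence of $p(\cdot\mid z)$ from $p(\cdot\mid z')$. The model is that of \citet{ZW}, with self-loops left out.

\subsection{Estimation Formulation}

Let $\Theta_0$ consist of the pairs $(\B,\A)$ with $\|\B\|_{2\to\infty}\le C$, $\|\A\|_{2\to\infty}\le C$ and $\one^\top\B=0$. Consider
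\begin{align*}
\Theta_1&=\{(\B,\A)\in\Theta_0:\ \one^\top\A=0,\ \B^\top\A=0,\ \|\A\|_F\le\kappa\sqrt{a_n}\|\B\|_F\},\\
\Theta_2&=\{(\B,\A)\in\Theta_0:\ |\supp(\A)|\le\bar k\}.
\end{align*}
The first set is the one used by \citet{ZW}. The second needs no orthogonality, and $\bar k$ may be a constant fraction of $n$. For $\Theta$ equal to either set, let $(\widetilde\B,\widetilde\A)$ maximize $\sum_{i<j}\ell_{y_{ij}}(m_{ij})$ over $\Theta$, with associated matrices $\widetilde\LL,\widetilde\SSS,\widetilde\M$.

We keep $\widetilde\LL$ and refit the anomaly effect. For constants $\gamma\in(0,1)$ and $\tau>0$, put $\pen(j)=(1+\gamma)\phi(j)+\tau j$ and choose
\begin{equation}\label{eq:refit}
\widehat\A\in\operatorname*{arg\,max}_{\|\A\|_{2\to\infty}\le C}\Big\{\sum_{i<j}\ell_{y_{ij}}(\widetilde l_{ij}+\vs_i^\top\vs_j)-\pen(|\supp(\A)|)\Big\}.
\end{equation}
Set $\widehat\SSS=\widehat\A\widehat\A^\top$ and $\widehat T=\supp(\widehat\A)$. Both stages use the same data.

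\subsection{Node-wise Refinement}\label{sec:refine}

For exact recovery, each node $i$ is tested in three steps.
\begin{enumerate}
\item Compute $\widetilde\B$ and $\widehat\A$ with the pairs containing $i$ omitted from both likelihoods. Put $T_i=\supp(\widehat\A)\setminus\{i\}$ and $V_i=[n]\setminus(T_i\cup\{i\})$.
\item Let $\bar\vc_i$ maximize $\sum_{j\in V_i}\ell_{y_{ij}}(-\|\vc-\widetilde\vc_j\|^2)$ over $\|\vc\|\le C$. Put $\bar l_{ij}=-\|\bar\vc_i-\widetilde\vc_j\|^2$.
\item Compute $R_i=\max_{\|\vs\|\le C}\sum_{j\in T_i}\{\ell_{y_{ij}}(\bar l_{ij}+\vs^\top\widehat\vs_j)-\ell_{y_{ij}}(\bar l_{ij})\}$.
\end{enumerate}
The output is $\bar T=\{i:R_i>(1+\gamma)\log n\}$.

\section{Theory}

The quantities $\rho$, $k$ and $a_n$ may vary with $n$.

\medskip
\noindent\textbf{Condition B1.} There are $G\ge1$ and $\rho\in(0,1]$ such that each $\ell_y$ is twice differentiable on $[-5C^2,5C^2]$ and, for $z,z'$ in this interval,
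\[
|\ell_y'(z)|+|\ell_y''(z)|\le G(|y|+\rho),\qquad 1-p(0\mid z)\le G\rho,\qquad \kl(z,z')\ge\rho(z-z')^2/G.
\]

\noindent\textbf{Condition B2.} $\sigma_{K_1}(\B^*)^2\ge\lambda n$ for a constant $\lambda>0$.

\medskip
\noindent\textbf{Condition B3.} $(\B^*,\A^*)\in\Theta$, where either $\Theta=\Theta_1$ and $5\kappa^2C^2a_n\le\lambda$, or $\Theta=\Theta_2$ and $64C^2\bar k\le\lambda n$.

\medskip
The parameter $\rho$ plays the role of the edge density. For the logit link with $d_1\le0\le d_0$, Condition B1 holds with $\rho=\max(e^{d_1},e^{-d_0})$ and $G$ depending only on $C$. This follows by differentiation, using $p(0\mid z)=(1-e^{d_1-d_0})f(d_0+z)f(-d_1-z)$ and
\[
\partial_{z'}^2\kl(z,z')=f(d_0+z)f'(d_1+z')+f(-d_1-z)f'(d_0+z')\asymp\rho.
\]

Conditions A1--A3 of \citet{ZW} require bounded, centered and orthogonal embeddings, a bounded score and a strongly concave log likelihood. They also require positive definite limits for $\B^{*\top}\B^*/n$ and $\A^{*\top}\A^*/(na_n)$, with $a_n\to0$ and a trace inequality that makes the truth feasible. For fixed intercepts and twice continuously differentiable $f$, they imply B1--B3 with $\rho=1$ and $\Theta=\Theta_1$ for large $n$. Our comparisons refer to that setting. Conditions B1--B3 place no lower bound on the eigenvalues of $\SSS^*$.

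The first result is a quantitative form of identifiability.

\begin{lemma}\label{lem:ident}
Under Conditions B2 and B3, every $(\B,\A)\in\Theta$ satisfies
\[
\|\LL-\LL^*\|_F\le2\|\M-\M^*\|_F,\qquad \lambda n\min_{\OO}\|\B\OO-\B^*\|_F^2\le\|\M-\M^*\|_F^2.
\]
If $\Theta=\Theta_1$, then also $\|\SSS-\SSS^*\|_F\le\|\M-\M^*\|_F$.
\end{lemma}

The lemma is deterministic. Hence the bound $r_n$ for $\M$ in Theorem 1 of \citet{ZW} also holds for their estimate of $\SSS$, without the factor $a_n^{-1/2}$. We next improve the dependence on the density.

\begin{theorem}\label{thm:pilot}
Under Conditions B1--B3, with probability at least $1-e^{-n}$,
\[
\frac1n\Big(\|\widetilde\M-\M^*\|_F+\|\widetilde\LL-\LL^*\|_F+\|\widetilde\SSS-\SSS^*\|_F\Big)\le\frac{c}{\sqrt{n\rho}},\qquad
\min_{\OO}\|\widetilde\B\OO-\B^*\|_F^2\le\frac{c_0}{\rho},
\]
where $c$ and $c_0$ depend only on $C,G,\lambda,K_1,K_2$.
\end{theorem}

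For an estimate $\check\SSS$ with entries in $[-C^2,C^2]$, define the loss
\[
D(\check\SSS)=\sum_{i<j}\kl(l^*_{ij}+s^*_{ij},\,l^*_{ij}+\check s_{ij}).
\]
It is of order $\rho\sum_{i<j}(\check s_{ij}-s^*_{ij})^2$. Let $k_+=|\widehat T\setminus T^*|$ and $k_-=|T^*\setminus\widehat T|$ count the false and the missed nodes. Our main result concerns the refit \eqref{eq:refit}.

\begin{theorem}\label{thm:main}
Suppose Conditions B1--B3 hold. There is $\tau_0=\tau_0(\gamma,C,G,\lambda,K_1,K_2)$ such that, for fixed $\tau\ge\tau_0$ and any $x\ge0$, each of the following has probability at least $1-e^{-x}-e^{-n}$.
\begin{enumerate}
\item[(a)] $\phi(k_+)\le c(k+x)$ and $D(\widehat\SSS)\le(1+2\gamma)k_-\log(n/k)+c(k+x)$.
\item[(b)] $\displaystyle\rho\|\widehat\SSS-\SSS^*\|_F^2\le c\min_{\|\A\|_{2\to\infty}\le C}\big\{\rho\|\A\A^\top-\SSS^*\|_F^2+\phi(|\supp(\A)|)\big\}+cx$.
\end{enumerate}
In (a), the term $k_-\log(n/k)$ is zero if $k=0$. For $k\ge1$,
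\begin{equation}\label{eq:risk}
\E D(\widehat\SSS)\le(1+2\gamma)k\log(n/k)+ck.
\end{equation}
\end{theorem}

From now on $\tau\ge\tau_0$. Taking $\A=\A^*$ in (b) bounds the squared Frobenius error by $c\{\phi(k)+x\}/\rho$, while other choices cover approximately sparse anomalies. The squared error of $\widetilde\LL$, which has order $n/\rho$, does not appear.

The lower bounds use one further condition. It holds in every signed stochastic block model with a bounded number of communities.

\medskip
\noindent\textbf{Condition B4.} $\B^*$ is centered, $\|\B^*\|_{2\to\infty}\le C$, and a set $\cN$ of at least $\xi n$ nodes shares one vector $\vc_i^*$, for a constant $\xi\in(0,1]$.

\medskip
Fix a positive definite $K_2\times K_2$ matrix $\SG$, and define
\[
\mathcal A(k,a)=\{\A:\|\A\|_{2\to\infty}\le C,\ |\supp(\A)|\le k,\ \one^\top\A=0,\ \B^{*\top}\A=0,\ \A^\top\A=na\SG\}.
\]

\begin{theorem}\label{thm:lower}
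Suppose Conditions B1 and B4 hold. In (a) and (b), the estimator may use $\B^*$.
\begin{enumerate}
\item[(a)] For a small constant $c$, if $1/c\le k\le n$ and $0<na\le ck$, then
\[
\inf_{\check\SSS}\sup_{\A^*\in\mathcal A(k,a)}\E\|\check\SSS-\SSS^*\|_F^2\ge c\min\{n^2a^2,\phi(k)/\rho\}.
\]
\item[(b)] If $k=o(n)$, $na=o(k)$ and $k\log(n/k)=o(\rho n^2a^2)$, then
\[
\inf_{\check\SSS}\sup_{\A^*\in\mathcal A(k,a)}\E D(\check\SSS)\ge(1-o(1))k\log(n/k).
\]
\item[(c)] Suppose also that B2 holds and $\|\B^*\|_{2\to\infty}\le C/2$. For large $n$, the minimax squared Frobenius risk for $\LL$, over all $(\B,0)\in\Theta_0$ with $\sigma_{K_1}(\B)^2\ge\lambda n$, is at least $c\min\{n^2,n/\rho\}$.
\end{enumerate}
\end{theorem}

Part (a) is matched by the better of $\widehat\SSS$ and the zero matrix. With $k=n$, it shows that $\min\{a_n,(n\rho)^{-1/2}\}$ is the optimal order of the root mean squared error when sparsity is not assumed. The estimator $\widetilde\SSS$ over $\Theta_1$ attains this order, since $\|\SSS\|_F\le\kappa^2C^2na_n$ on $\Theta_1$. Part (c) shows that Theorem \ref{thm:pilot} is optimal for $\LL$ and $\M$ when $n\rho\ge1$. Part (b) identifies the constant.

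\begin{corollary}\label{cor:exact}
Let $\mathcal C(k)$ consist of the pairs in $\Theta_0$ that satisfy B2 and have at most $k$ anomalous nodes. Suppose B1 holds and some pair in $\mathcal C(k)$ satisfies B4. If $k=o(n)$ and $\log(n/k)=o(k\rho)$, then
\[
\inf_{\check\SSS}\sup_{\mathcal C(k)}\E D(\check\SSS)=(1+o(1))\,k\log(n/k).
\]
\end{corollary}

For anomaly detection, let $k\ge1$ and define
\[
I_i=\sum_{j\ne i}\kl(m^*_{ij},l^*_{ij}),\qquad I_{\min}=\min_{i\in T^*}I_i.
\]
Thus $I_i$ is the information that the edges of node $i$ carry about its anomaly. Following \citet{ZW}, let $\cE^*=\{(i,j)\in[n]^2:s^*_{ij}\ne0\}$, $s_{\min}=\min_{\cE^*}|s^*_{ij}|$ and $\widehat\cE=\{(i,j):|\widehat s_{ij}|>\eta_n\}$.

\begin{theorem}\label{thm:weak}
Suppose Conditions B1--B3 hold and $I_{\min}\ge2(1+3\gamma)\log(n/k)$. With probability at least $1-e^{-k}-e^{-n}$, for every $0<\eta_n\le s_{\min}/2$,
\[
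\|\widehat\SSS-\SSS^*\|_F^2\le\frac{ck}{\rho},\qquad
\frac{|\widehat T\triangle T^*|}{k}\le\frac{c}{\log(en/k)},\qquad
\frac{|\widehat\cE\triangle\cE^*|}{|\cE^*|}\le\frac{c}{k\rho\eta_n^2}.
\]
The false discovery proportion of $\widehat\cE$ is at most twice the last ratio.
\end{theorem}

Exact recovery is governed by
\[
I_{\rm ex}=\max\big\{2\log(n/k),\ (\sqrt{\log n}+\sqrt{\log k})^2\big\}.
\]

\begin{theorem}\label{thm:exact}
Suppose Conditions B1--B3 hold, $k=o(n)$, $\log n=o(k\rho)$, and $\sigma_{K_2}(\SSS^*)\ge\nu\operatorname{tr}(\SSS^*)$ for a constant $\nu>0$. Fix $\epsilon\in(0,1]$ and $\gamma\le\epsilon/4$. If $I_{\min}\ge(1+\epsilon)I_{\rm ex}$, then $\Pr(\bar T=T^*)\to1$.
\end{theorem}

Both thresholds are sharp. This is a consequence of the necessary conditions of \citet{HWX}.

\begin{proposition}\label{prop:sharp}
Suppose B1 and B4 hold, $\B^*$ is known, $K_2=1$, $k=o(n)$ and $\log n=o(k\rho)$. Fix $\epsilon\in(0,1)$, and consider all $\A^*$ with $k$ nonzero rows and $\|\A^*\|_{2\to\infty}\le C$. No estimator has $\E|\check T\triangle T^*|=o(k)$ uniformly over $I_{\min}\ge2(1-\epsilon)\log(n/k)$. No estimator has $\Pr(\check T=T^*)\to1$ uniformly over $I_{\min}\ge(1-\epsilon)I_{\rm ex}$.
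\end{proposition}

The anomaly detection theorem of \citet{ZW} adds the assumptions $|\cE^*|\asymp n^2a_n^2$ and $s_{\min}\gg(na_n^3)^{-1/2}$. We show in the Appendix that $k^2/K_2\le|\cE^*|\le k^2$, so these give $k\asymp na_n\gg n^{2/3}$. For $i\in T^*$ they also give $I_i\ge c\|\vs_i^*\|^2na_n\ge cs_{\min}na_n\gg\sqrt n$. Thus Theorems \ref{thm:weak} and \ref{thm:exact} apply. With probability tending to one, the bounds compare as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & \citet{ZW} & This paper\\\hline
Root mean squared error for $\SSS$ & $(na_n)^{-1/2}$ & $(a_n/n)^{1/2}$\\
False discovery proportion & $(na_n^3\eta_n^2)^{-1}$ & $(na_n\eta_n^2)^{-1}$\\
Set of anomalous nodes & not treated & recovered exactly
\end{tabular}
\end{center}

\section{Discussion}

Once the balance structure is nondegenerate, the anomaly effect can be estimated and located as well as if that structure were known. The guarantees are statistical. As in \citet{ZW}, they concern global optimizers, and we claim no polynomial time algorithm. Locating $T^*$ is related to the planted clique problem, so a computational gap is plausible for small $k$. We have also kept the ranks fixed and the intercepts known, and have not computed $\tau_0$. Rates for community detection are not studied here.

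\appendix
\section*{Appendix}

\section{Auxiliary Lemmas}

Constants in this section do not depend on $\gamma$ or $\tau$. All arguments of $\ell_y$ and $\kl$ lie in $[-5C^2,5C^2]$. Let $\cP$ be a set of node pairs. For arrays indexed by $\cP$, $\|\cdot\|$ is the Euclidean norm, $P_m$ is the law of independent edges with parameters $m=(m_e)$, and $\mathrm{KL}(m,m')=\sum_e\kl(m_e,m_e')$.

\paragraph{Consequences of Condition B1.}
Put $w=|y|+\rho$, so that $0\le w\le2$ and $\E_zw\le c\rho$. The variable $X=\ell_y(z')-\ell_y(z)$ satisfies $|X|\le Gw|z-z'|\le c$ and $\E_zX^2\le c\rho(z-z')^2$. Since $\E_z\ell'_y(z)=0$, the partial derivatives of $\kl(z,z')$ are $-\E_z\{\ell_y'(z)X\}$ and $\E_z\{\ell'_y(z)-\ell'_y(z')\}$. Both are at most $c\rho|z-z'|$ in absolute value. Hence $\kl(z,z')\asymp\rho(z-z')^2$, and $\sqrt{\kl}$ is $c\sqrt\rho$-Lipschitz in each argument. Minkowski's inequality gives
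\begin{equation}\label{eq:lip}
\big|\mathrm{KL}(m,m')^{1/2}-\mathrm{KL}(z,z')^{1/2}\big|\le c\sqrt\rho\,(\|m-z\|+\|m'-z'\|).
\end{equation}
Since $X$ is bounded, $\E_ze^{X/\delta}\le\exp\{c_\delta\rho(z-z')^2\}$ for $\delta\in(0,1)$. By H\"older's inequality, every event $H$ satisfies
\begin{equation}\label{eq:change}
P_{m'}(H)\le P_m(H)^{1-\delta}\exp\{c_\delta\rho\|m-m'\|^2\}.
\end{equation}

We also need a local expansion. For $t\in[0,1]$, put $X_t=\ell_y(z+ts)-\ell_y(z)=ts\ell'_y(z)+O(ws^2)$, and let $F_z=\E_z\ell'_y(z)^2$. Up to errors $O(\rho|s|^3)$, we have $\E_zX_tX_{t'}=tt's^2F_z$. The identity $\E_ze^{X_t}=1$ then gives $\E_zX_t=-t^2s^2F_z/2$ and $\kl(z+s,z)=\E_zX_1e^{X_1}=s^2F_z/2$, with errors of the same order. Therefore, uniformly over bounded $\theta_1,\theta_2$,
\begin{equation}\label{eq:local}
\E_ze^{\theta_1X_1+\theta_2X_t}=1+\{(\theta_1+\theta_2t)^2-\theta_1-\theta_2t^2+O(|s|)\}\,\kl(z+s,z).
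\end{equation}

\paragraph{Families of perturbations.}
Fix $m$. Let $\cF$ be a set of arrays $\Delta$ with $0\in\cF$ and $|m_e+\Delta_e|\le5C^2$ for all $e$. Define
\[
\cF(v)=\{\Delta\in\cF:\rho\|\Delta\|^2\le v\},\qquad d_v(\Delta,\Delta')=\max\{\sqrt{\rho/v}\,\|\Delta-\Delta'\|,\ \|\Delta-\Delta'\|_\infty\}.
\]
We say that $\cF$ has \emph{dimension} $u\ge1$ if, for all $v\ge u$ and $\eta\in(0,1]$, the set $\cF(v)$ contains an $\eta$-net for $d_v$ with at most $(c/\eta)^{cu}$ points. Two cases are needed.

(F1) Suppose $\cP$ consists of all pairs, or of all pairs avoiding one node. Suppose each $\Delta$ comes from a symmetric matrix $\mathbf X\mathbf Z^\top$, where $\mathbf X$ and $\mathbf Z$ have $r\le c$ columns, rows of norm at most $c$, and supports in a fixed nonempty set $U$. Then $\cF$ has dimension $|U|$. To see this, note that at most $3|U|$ nonzero entries are not represented in $\cP$, so
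\begin{equation}\label{eq:diag}
\|\Delta\|_F^2\le2\|\Delta\|^2+c|U|.
\end{equation}
On $\cF(v)$, the singular value decomposition thus gives $\Delta=\mathbf X_0\mathbf Z_0^\top$ with factors in $\R^{U\times r}$, $\|\mathbf X_0\|_F\le\sqrt r$ and $\|\mathbf Z_0\|_F\le c\sqrt{v/\rho}$. Volumetric nets for these factors cover $\cF(v)$ by $(c/\eta)^{2r|U|}$ sets of Euclidean diameter at most $\eta\sqrt{v/\rho}$. Nets for the rows of $\mathbf X$ and $\mathbf Z$ give a cover of the same size with entrywise diameter at most $\eta$. Intersect the two covers and select one point from each nonempty cell.

(F2) If $\cF$ lies in a linear space of bounded dimension, then it has dimension $1$. This is the volumetric bound for the norm that defines $d_v$.

\begin{lemma}\label{lem:chain}
Let $\cF$ have dimension $u$. Let $g_e(y,\cdot)$ be $c(|y|+\rho)$-Lipschitz with $g_e(y,0)=0$, and put $Z(\Delta)=\sum_e\{g_e(y_e,\Delta_e)-\E g_e(y_e,\Delta_e)\}$. For $x\ge0$, each of the following has $P_m$-probability at least $1-e^{-x}$.
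\begin{enumerate}
\item[(a)] Given $v\ge u$ and $\eta\in(0,1]$, let $\pi\Delta$ be a nearest point of the $\eta$-net. Then $|Z(\Delta)-Z(\pi\Delta)|\le c\eta(v+x)+cu$ on $\cF(v)$.
\item[(b)] Given $\epsilon\in(0,1]$, we have $|Z(\Delta)|\le\epsilon\rho\|\Delta\|^2+c_\epsilon(u+x)$ on $\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $\Delta,\Delta'$ with $d=d_v(\Delta,\Delta')$, the summands of $Z(\Delta)-Z(\Delta')$ are bounded by $cd$ and have total variance at most $cvd^2$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
|Z(\Delta)-Z(\Delta')|\le cd(\sqrt{vx}+x).
\end{equation}
Use nets at the scales $2^{-j}\eta$, $j\ge0$. The links between levels $j$ and $j+1$ have length at most $2^{1-j}\eta$, and there are at most $(c2^{j+1}/\eta)^{cu}$ of them. Apply \eqref{eq:bern} to them with $x_j=x+cu\{j+\log(e/\eta)\}$. For large $c$, the failure probabilities sum to at most $e^{-x}$. Since $Z$ is continuous, summing over $j$ bounds $|Z(\Delta)-Z(\pi\Delta)|$ by $c\eta\{v+x+u\log(e/\eta)\}$. This proves (a).

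Apply \eqref{eq:bern} also to the net points, with $\Delta'=0$, and take $\eta$ small in terms of $\epsilon$. With probability at least $1-2e^{-x}$, we obtain $\sup_{\cF(v)}|Z|\le\epsilon v/4+c_\epsilon(u+x)$. Use this with $v_j=2^jv_0$ and $x+j+2$, where $v_0=\max(u,4c_\epsilon/\epsilon)$. The total failure probability is at most $e^{-x}$. For the least $j$ with $\Delta\in\cF(v_j)$, we have $c_\epsilon j\le\epsilon v_j/4$ and $v_j\le v_0+2\rho\|\Delta\|^2$. This proves (b).
\end{proof}

Define
\[
\Lambda(\Delta)=\sum_e\{\ell_{y_e}(m_e+\Delta_e)-\ell_{y_e}(m_e)\},\qquad \cK(\Delta)=\mathrm{KL}(m,m+\Delta)\ge\rho\|\Delta\|^2/G.
\]
The exact constants in our results come from the coefficient of $x$ in \eqref{eq:wilks} below.

\begin{lemma}\label{lem:lr}
Let $\cF$ have dimension $u$, and let $\epsilon\in(0,1)$. There is $\theta_\epsilon>0$ such that, for any $x\ge0$, with $P_m$-probability at least $1-e^{-x}$, all $\Delta\in\cF$ satisfy
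\begin{align}
\Lambda(\Delta)&\le-(1-\epsilon)\cK(\Delta)+c_\epsilon(u+x),\label{eq:drift}\\
\Lambda(\Delta)&\le-\theta_\epsilon\cK(\Delta)+(1+\epsilon)x+c_\epsilon u.\label{eq:wilks}
\end{align}
\end{lemma}

\begin{proof}
Write $\Lambda=Z-\cK$. Lemma \ref{lem:chain}(b) gives \eqref{eq:drift}. A second application gives
\begin{equation}\label{eq:half}
\Lambda(\Delta)\le-\cK(\Delta)/2+c(u+x).
\end{equation}
So $\Lambda$ is negative outside $\cF(v)$, for $v=c(u+x)$ with $c$ large. Take an $\eta$-net of $\cF(v)$. Since $\E e^{\Lambda(\Delta)}=1$, Markov's inequality shows that $\Lambda\le x+cu\log(c/\eta)$ on the net, with probability at least $1-e^{-x}$. By \eqref{eq:lip}, $|\cK(\Delta)-\cK(\pi\Delta)|\le c\eta v$. Together with Lemma \ref{lem:chain}(a), a small choice of $\eta$ yields
\[
\sup_{\cF}\Lambda\le(1+\epsilon/2)x+c_\epsilon u.
\]
A convex combination of this bound and \eqref{eq:half}, with a small weight on the latter, gives \eqref{eq:wilks}. Four events were used. Replacing $x$ by $x+\log4$ changes only $c_\epsilon$, because $u\ge1$.
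\end{proof}

Call $\LL$ \emph{admissible} if it is generated by some $\B$ with $\|\B\|_{2\to\infty}\le C$ and $\|\B-\B^*\|_F^2\le c_0/\rho$. With $\delta_i=\|\vc_i-\vc_i^*\|$, the row bounds give
\begin{equation}\label{eq:dist}
|l_{ij}-l^*_{ij}|\le4C(\delta_i+\delta_j).
\end{equation}
The next lemma holds uniformly over admissible matrices, which is why the data can be reused in \eqref{eq:refit}.

\begin{lemma}\label{lem:plug}
Let $\cF$ be as in (F1), with $u=|U|$, and put $w_e=|y_e|+\rho$. For $\epsilon>0$ and $x\ge0$, with $P_m$-probability at least $1-e^{-x}$, all admissible $\LL$ and all $\Delta\in\cF$ satisfy
\[
G\sum_{e\in\cP}w_e|l_e-l_e^*||\Delta_e|\le\epsilon(\rho\|\Delta\|^2+x)+c_\epsilon u.
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:chain}(b), with $g_e(y,z)=(|y|+\rho)z^2$ on the bounded range of $\Delta_e$, gives
\begin{equation}\label{eq:quad}
\sum_ew_e\Delta_e^2\le c(\rho\|\Delta\|^2+u+x).
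\end{equation}
For $i\in U$, let $W_i$ be the sum of $w_e$ over the pairs of $\cP$ inside $U$ that contain $i$. Put $h=\min(u,\lceil1/\rho\rceil)$. Let $W$ be the sum of the $h$ largest $W_i$, so that each remaining $W_i$ is at most $\rho W$. Since $\delta_i\le2C$ and $\sum_i\delta_i^2\le c_0/\rho$, \eqref{eq:dist} gives
\[
\sum_{e\subset U}w_e(l_e-l_e^*)^2\le c\sum_{i\in U}\delta_i^2W_i\le c(4C^2+c_0)W.
\]
For a fixed set $V\subset U$ of size $h$, the sum $\sum_{i\in V}W_i$ involves at most $2u/\rho$ independent variables $w_e$, each at most twice. For any $\theta>0$ we have $\E e^{2\theta w_e}\le1+c_\theta\rho$. Markov's inequality and a union bound over at most $2^u$ sets $V$ give $W\le x/\theta+c_\theta u$, with probability at least $1-e^{-x}$.

Now use $G|l_e-l^*_e||\Delta_e|\le\epsilon'\Delta_e^2+G^2(l_e-l_e^*)^2/(4\epsilon')$ for $e\subset U$. Choose $\epsilon'$ small in view of \eqref{eq:quad}, and then $\theta$ large. Finally replace $x$ by $x+\log2$.
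\end{proof}

\section{Proofs of the Main Results}

Theorems \ref{thm:pilot} and \ref{thm:main} are proved for both choices of $\cP$ in (F1), with the likelihoods and $D$ summed over $\cP$. The second choice is needed for Theorem \ref{thm:exact}. We use Lemma 5.4 of \citet{Tu}: for $\mathbf X,\mathbf X^*\in\R^{n\times r}$,
\begin{equation}\label{eq:proc}
2(\sqrt2-1)\sigma_r(\mathbf X^*)^2\min_{\OO}\|\mathbf X\OO-\mathbf X^*\|_F^2\le\|\mathbf X\mathbf X^\top-\mathbf X^*\mathbf X^{*\top}\|_F^2.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:ident}]
Rotate $\B$ so that $\delta=\|\B-\B^*\|_F$ is minimal. Put $\mathbf J=\mathbf I-\one\one^\top/n$ and
\[
\mathbf P=\mathbf J(\LL-\LL^*)\mathbf J=2(\B\B^\top-\B^*\B^{*\top}).
\]
By \eqref{eq:proc}, $\|\mathbf P\|_F^2\ge3.3\lambda n\delta^2$.

On $\Theta_1$ we have $\|\A\|_F^2,\|\A^*\|_F^2\le\lambda n/5$. Orthogonality gives
\[
\langle\mathbf P,\SSS-\SSS^*\rangle=-2\|(\B-\B^*)^\top\A^*\|_F^2-2\|(\B-\B^*)^\top\A\|_F^2\ge-0.8\lambda n\delta^2.
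\]
Since $\mathbf J(\M-\M^*)\mathbf J=\mathbf P+\SSS-\SSS^*$, it follows that $\|\M-\M^*\|_F^2\ge1.7\lambda n\delta^2+\|\SSS-\SSS^*\|_F^2$. The bound for $\LL$ follows from the triangle inequality.

On $\Theta_2$, let $U=\supp(\A)\cup\supp(\A^*)$. Outside $U\times U$, the matrices $\M-\M^*$ and $\LL-\LL^*$ agree. By \eqref{eq:dist}, the squared entries of $\LL-\LL^*$ in $U\times U$ sum to at most $64C^2|U|\delta^2\le2\lambda n\delta^2$. Thus
\[
\|\M-\M^*\|_F^2\ge\|\LL-\LL^*\|_F^2-2\lambda n\delta^2.
\]
Both claims follow from $\|\LL-\LL^*\|_F^2\ge\|\mathbf P\|_F^2\ge3.3\lambda n\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pilot}]
The entry $l_{ij}$ is the inner product of $(-\|\vc_i\|^2,1,2\vc_i)$ and $(1,-\|\vc_j\|^2,\vc_j)$. Hence $\{\M-\M^*:(\B,\A)\in\Theta\}$ is a family of type (F1) with $U=[n]$. Since $\Lambda(\widetilde\M-\M^*)\ge0$, \eqref{eq:drift} with $x=n$ gives $\cK(\widetilde\M-\M^*)\le cn$. By \eqref{eq:diag}, $\|\widetilde\M-\M^*\|_F^2\le cn/\rho$. Now apply Lemma \ref{lem:ident} and the triangle inequality.
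\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:pilot}, $\widetilde\LL$ is admissible with probability at least $1-e^{-n}$. We construct an event of probability at least $1-e^{-x}$ on which (a) holds with any admissible $\LL$ in place of $\widetilde\LL$. The construction uses only B1 and the row bounds on $\B^*$ and $\A^*$.

We shall use that $\phi$ is increasing on $[0,n]$, that $\phi(j)\ge j$ and $\binom nj\le e^{\phi(j)}$, and that
\begin{equation}\label{eq:phi}
\phi(h+j)-\phi(h)\ge\phi(j)-(h+j)\qquad(h+j\le n).
\end{equation}
The last inequality holds because $\phi(h)+\phi(j)-\phi(h+j)$ is $h+j$ times a binary entropy.

\emph{Step 1: the event.} For $F\subset[n]\setminus T^*$ with $U=T^*\cup F$ nonempty, put $x_F=x+\phi(|F|)+|F|+2$. Then $\sum_F2e^{-x_F}\le e^{-x}$. Let $\SSS_{T^*}$ denote $\SSS$ with the entries outside $T^*\times T^*$ set to zero. Let $\cF_U$ consist of all $\SSS-\SSS^*$ and $\SSS-\SSS_{T^*}$, where $\|\A\|_{2\to\infty}\le C$ and $\supp(\A)\subset U$. This family is of type (F1).

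Put $\epsilon=\gamma/8$ and $m=\M^*$. For every $F$, apply Lemma \ref{lem:lr} with $(\epsilon,x_F)$ and Lemma \ref{lem:plug} with $(\min(\epsilon,\theta_\epsilon)/G,x_F)$. Work on the intersection of these events, and take $F=\widehat T\setminus T^*$ and $u=k+k_+$. If $u=0$, there is nothing to prove.

Write $Q_{\LL}(\SSS)=\sum_e\ell_{y_e}(l_e+s_e)$. The bound on $\ell_y''$ gives
\[
\big|Q_{\LL}(\SSS)-Q_{\LL}(\SSS')-Q_{\LL^*}(\SSS)+Q_{\LL^*}(\SSS')\big|\le G\sum_ew_e|l_e-l_e^*||s_e-s'_e|.
\]
For $\SSS'=\SSS^*$ and for $\SSS'=\widehat\SSS_{T^*}$, we have $Q_{\LL^*}(\widehat\SSS)-Q_{\LL^*}(\SSS')=\Lambda(\widehat\SSS-\SSS')$. In the second case this is because only pairs outside $T^*\times T^*$ contribute, and $m_e^*=l_e^*$ there. The two lemmas therefore give
\begin{align}
Q_{\LL}(\widehat\SSS)-Q_{\LL}(\widehat\SSS_{T^*})&\le(1+\gamma/4)x_F+cu,\label{eq:one}\\
Q_{\LL}(\widehat\SSS)-Q_{\LL}(\SSS^*)&\le-(1-\gamma/4)D(\widehat\SSS)+c(u+x_F),\label{eq:two}
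\end{align}
where $c$ does not depend on $\tau$.

\emph{Step 2: false nodes.} Let $h=k-k_-$. Setting the rows of $\widehat\A$ in $F$ to zero cannot increase the objective in \eqref{eq:refit}. Thus \eqref{eq:phi} and \eqref{eq:one} give
\[
(1+\gamma)\{\phi(k_+)-u\}+\tau k_+\le\pen(h+k_+)-\pen(h)\le(1+\gamma/4)x_F+cu.
\]
Rearranging, $(3\gamma/4)\phi(k_+)+\tau k_+\le c_1(k+k_++x)$, with $c_1$ independent of $\tau$. Take $\tau_0=c_1$. Then $\phi(k_+)\le c(k+x)$, and hence $u+x_F\le c(k+x)$.

\emph{Step 3: the loss.} Comparing $\widehat\A$ with $\A^*$ and using \eqref{eq:two},
\[
(1-\gamma/4)D(\widehat\SSS)\le\pen(k)-\pen(h)+c(k+x).
\]
For $k\ge1$ we have $\phi(h)\ge h\log(en/k)$, so $\pen(k)-\pen(h)\le(1+\gamma)k_-\log(n/k)+ck$. Since $(1+\gamma)/(1-\gamma/4)\le1+2\gamma$, part (a) follows. To obtain \eqref{eq:risk}, integrate over $x$ and use $D\le cn^2$ when $\widetilde\LL$ is not admissible. By \eqref{eq:diag}, we also have
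\begin{equation}\label{eq:frob}
\rho\|\widehat\SSS-\SSS^*\|_F^2\le2GD(\widehat\SSS)+cu\le c\{\phi(k)+x\}.
\end{equation}

\emph{Step 4: the oracle inequality.} Let $\A^\circ$ attain the minimum in (b), and put $\SSS^\circ=\A^\circ\A^{\circ\top}$. Construct the event of Step 1 for the parameter $(\B^*,\A^\circ)$, with $x'=2x+c\rho\|\SSS^\circ-\SSS^*\|_F^2$ in place of $x$. By \eqref{eq:change} with $\delta=1/2$, it has probability at least $1-e^{-x}$ under the true law, if $c$ is large. Admissibility depends only on $\B^*$. So on this event, when $\widetilde\LL$ is admissible, \eqref{eq:frob} gives
\[
\rho\|\widehat\SSS-\SSS^\circ\|_F^2\le c\{\phi(|\supp(\A^\circ)|)+x'\}.
\]
The triangle inequality proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\mu$ be the least eigenvalue of $\SG$. Take integers $h,b\ge1$, an even integer $q\ge2$, and $t>0$ such that
\[
2K_2h+q\le k,\quad 2K_2h+qb\le|\cN|,\quad qt^2\le\mu na/2,\quad na\,\sigma_1(\SG)\le2C^2\min(h,q).
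\]
Put $\Gamma=na\SG-qt^2e_1e_1^\top$, whose eigenvalues are at least $\mu na/2$. Choose $2K_2h$ \emph{anchor} nodes in $\cN$. Assign each vector $\pm(2h)^{-1/2}\Gamma^{1/2}e_j$, $j\le K_2$, to $h$ of them. Split $qb$ further nodes of $\cN$ into $q$ blocks of size $b$. Given a choice $\omega=(\omega_1,\dots,\omega_q)$ of one node from each block, assign $(-1)^rte_1$ to $\omega_r$ and zero to all other non-anchor nodes.

The resulting $\A_\omega$ has column sums zero, support in $\cN$, Gram matrix $na\SG$ and row norms at most $C$. Thus $\A_\omega\in\mathcal A(k,a)$. Note also that $l^*_{ij}=0$ for $i,j\in\cN$.

(a) Take $h=\lfloor\xi k/(64K_2)\rfloor$, $q=2\lfloor\xi k/64\rfloor$ and $b=\lfloor\xi n/(2q)\rfloor\ge15n/k$. A Hamming ball of radius $q/2$ has at most $2^qb^{q/2}$ elements. So there are at least $(b/4)^{q/2}\ge e^{c\phi(k)}$ choices $\omega$ with mutual distances above $q/2$. For two of them, the entries between anchors and blocks give
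\[
\|\SSS_\omega-\SSS_{\omega'}\|_F^2\ge2qt^2\Gamma_{11}\ge\mu naqt^2.
\]
Also $\|\SSS_\omega-\SSS_{\omega'}\|_F^2\le4na\,\sigma_1(\SG)\|\A_\omega-\A_{\omega'}\|_F^2\le cnaqt^2$, so the divergence between the two laws is at most $c\rho naqt^2$. Choose $naqt^2=c'\min\{n^2a^2,\phi(k)/\rho\}$ with $c'$ small, and apply Fano's inequality.

(b) The assumptions force $k\to\infty$. Fix $\epsilon\in(0,1/2)$. Take $h=\lfloor\epsilon k/(2K_2)\rfloor$, $q=2\lfloor(1-\epsilon)k/2\rfloor$ and $b=\lfloor\xi n/(2q)\rfloor$, so that $\log b\sim\log(n/k)$. Define
\[
\iota=\sum_{j\text{ anchor}}\kl(t\alpha_{j1},0)\asymp\rho t^2na.
\]
By the symmetry of the anchors, replacing $t$ by $-t$ does not change $\iota$. At $qt^2=\mu na/2$ we have $\iota\gg\log b$. By continuity we can choose $t$ with $\iota=(1-\epsilon)\log b$, and then $qt^2=o(na)$.

Give $\omega$ the uniform prior. Fix a block $r$ and condition on the other coordinates of $\omega$. Let $P_i$ be the law when $\omega_r=i$, and $P_0$ the law when every node of this block has vector zero. Under $P_i$, the variable $\log(dP_i/dP_0)$ has mean $\iota+O(\rho qt^4)=(1+o(1))\iota$ and variance $O(\iota)$. By Chebyshev's inequality, it exceeds $(1-\epsilon/2)\log b$ with probability $o(1)$. Thus, uniformly over events $H$,
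\begin{equation}\label{eq:spike}
P_i(H)\le o(1)+b^{1-\epsilon/2}P_0(H).
\end{equation}

Given an estimator $\check\SSS$, let $Q$ be the set of nodes $i$ in the block with
\[
\sum_{j\text{ anchor}}\kl((-1)^rt\alpha_{j1},\check s_{ij})\le(1-\epsilon)\iota.
\]
By \eqref{eq:lip}, each $i\in Q$ satisfies $\sum_{j\text{ anchor}}\kl(0,\check s_{ij})\ge c\epsilon^2\iota$. Let $D_r$ be the part of $D(\check\SSS)$ from pairs between block $r$ and the anchors. If $D_r\le(1-\epsilon)\iota$, then $\omega_r\in Q$ and $|Q|\le N:=1+c/\epsilon^2$. The events $H_i=\{i\in Q,\ |Q|\le N\}$ satisfy $\sum_iP_0(H_i)\le N$. Averaging \eqref{eq:spike} over $i$ gives
\[
\Pr\{D_r\le(1-\epsilon)\iota\}\le o(1)+Nb^{-\epsilon/2}=o(1).
\]
Summing over the blocks, the Bayes risk is at least $(1-o(1))(1-\epsilon)^3k\log(n/k)$. Let $\epsilon\to0$.

(c) Choose $q=\lfloor\xi n/2\rfloor$ disjoint pairs in $\cN$. For $\omega\in\{\pm1\}^q$, let $v_\omega\in\R^n$ have entries $\omega_r,-\omega_r$ on pair $r$ and zeros elsewhere. It is orthogonal to $\one$ and to the columns of $\B^*$. For $t\le C/2$, the matrix $\B_\omega=\B^*+tv_\omega e_1^\top$ therefore lies in the class. Projecting $\B_\omega\B_\omega^\top-\B_{\omega'}\B_{\omega'}^\top$ from the left onto the column space of $\B^*$ gives
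\[
\|\LL_\omega-\LL_{\omega'}\|_F^2\ge4\lambda nt^2\|v_\omega-v_{\omega'}\|^2.
\]
This is at least $cn^2t^2$ on a Varshamov--Gilbert set of size $e^{cn}$. By \eqref{eq:dist}, the divergences are at most $c\rho n^2t^2$. Apply Fano's inequality with $t^2=c'\min\{1,1/(n\rho)\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
For the upper bound, use $\Theta_2$ with $\bar k=\lfloor\lambda n/(64C^2)\rfloor$ and apply Theorem \ref{thm:main}. Since $\phi$ is increasing, the risk is at most $(1+2\gamma)\phi(k)+ck$ throughout $\mathcal C(k)$, and $\gamma$ is arbitrary. For the lower bound, apply Theorem \ref{thm:lower}(b) with $\{k\log(n/k)/\rho\}^{1/2}\ll na\ll k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Use Theorem \ref{thm:main}(a) with $x=k$. The row of $\widehat\SSS$ at a missed node is zero, and each pair contains at most two missed nodes. Hence
\[
(1+3\gamma)k_-\log(n/k)\le k_-I_{\min}/2\le D(\widehat\SSS)\le(1+2\gamma)k_-\log(n/k)+ck.
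\]
So $k_-\log(en/k)\le ck$ and $D(\widehat\SSS)\le ck$. The first inequality in \eqref{eq:frob} gives the Frobenius bound. If $k_+\le k$, then $k_+\log(en/k)\le\phi(k_+)\le ck$. If $k_+>k$, then $\phi(k_+)\le ck$ forces both $\log(en/k)\le c$ and $k_+\le ck$. This proves the bound for $\widehat T$.

Each $(i,j)\in\widehat\cE\triangle\cE^*$ has $|\widehat s_{ij}-s^*_{ij}|\ge\eta_n$, so there are at most $ck/(\rho\eta_n^2)$ such pairs. The Gram matrix of the unit vectors $\vs_i^*/\|\vs_i^*\|$, $i\in T^*$, has trace $k$ and rank at most $K_2$. Its squared Frobenius norm is thus at least $k^2/K_2$. Its entries are bounded by one, so $|\cE^*|\ge k^2/K_2$, which gives the third bound. Finally, if the ratio $r=|\widehat\cE\triangle\cE^*|/|\cE^*|$ is at most $1/2$, the false discovery proportion is at most $r/(1-r)\le2r$. Otherwise it is at most $1<2r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
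Put $\sigma=\sigma_{K_2}(\SSS^*)$, $N_i=I_i+\log n$ and $h_n=(1+\gamma)\log n$. All $o(\cdot)$ terms are uniform in $i$ and over the conditioning events below. Since $I_{\min}\ge\log n$,
\[
\rho\sigma^2\ge\nu^2\rho\|\SSS^*\|_F^2\ge c\sum_iI_i\ge ck\log n.
\]
In particular $\rho\sigma\gg\log n$. The inequality $I_i\ge c\rho\|\vs_i^*\|^2(\sigma-C^2)$ then gives
\begin{equation}\label{eq:alpha}
\|\vs_i^*\|^2\le cI_i/(\rho\sigma)=o(I_i/\log n).
\end{equation}
Fix $i$. The three steps of Section \ref{sec:refine} use disjoint sets of edges, and we condition on each set in turn.

\emph{Step 1.} Apply Theorems \ref{thm:pilot} and \ref{thm:main}(a) to the pairs avoiding $i$, with $x=2\log n=o(k)$. Omitting node $i$ lowers every other $I_j$ by at most $c$. Hence $D(\widehat\SSS)\ge(k_--1)(I_{\min}-c)/2$. As in the preceding proof, $k_-\log(n/k)\le c(k+\log n)\le ck$, and so $\rho\|\widehat\SSS-\SSS^*\|_F^2\le ck$.

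The statistic $R_i$ is unchanged by rotations of $\widetilde\B$ and $\widehat\A$. By \eqref{eq:proc}, we may thus assume, with probability at least $1-n^{-2}-e^{-n}$, that
\[
|T_i|\le ck,\qquad\|\widetilde\B-\B^*\|_F^2\le c/\rho,\qquad\|\widehat\A-\A^*\|_F^2\le ck/(\rho\sigma).
\]
With \eqref{eq:alpha}, this gives
\begin{equation}\label{eq:row}
\rho\sum_{j\ne i}(\widehat\vs_j^\top\vs_i^*-s_{ij}^*)^2\le\frac{ckI_i}{\rho\sigma^2}=o(I_i).
\end{equation}
In particular, $\rho\sum_{j\in V_i}(s^*_{ij})^2=o(I_i)$.

\emph{Step 2.} For $j\in V_i$, put $m^\circ_{ij}=-\|\vc_i^*-\widetilde\vc_j\|^2$. Then $\rho\sum_{j\in V_i}(m^\circ_{ij}-m^*_{ij})^2\le cN_i$. The arrays $(-\|\vc-\widetilde\vc_j\|^2-m^\circ_{ij})_{j\in V_i}$, $\|\vc\|\le C$, form a family of type (F2). Apply \eqref{eq:drift} under $P_{m^\circ}$ with $x$ a large multiple of $N_i$, and then \eqref{eq:change}. With true probability at least $1-n^{-2}$,
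\[
\rho\sum_{j\in V_i}(\bar l_{ij}-m^\circ_{ij})^2\le cN_i.
\]
Now $\bar l_{ij}-m^\circ_{ij}$ equals $2(\bar\vc_i-\vc_i^*)^\top\widetilde\vc_j$ plus a term free of $j$. The centered Gram matrix of $(\widetilde\vc_j)_{j\in V_i}$ is $\B^{*\top}\B^*+o(n)$, because $|V_i|=n-o(n)$ and $1/\rho=o(n)$. By B2, $\|\bar\vc_i-\vc_i^*\|^2\le cN_i/(n\rho)$. Therefore
\begin{equation}\label{eq:offset}
\rho\sum_{j\in T_i}(\bar l_{ij}-l^*_{ij})^2\le c(kN_i/n+1)=o(N_i).
\end{equation}

\emph{Step 3.} For $j\in T_i$, put $m^\circ_{ij}=\bar l_{ij}+\widehat\vs_j^\top\vs_i^*$, and write $P^\circ=P_{m^\circ}$ for the corresponding law of these edges. By \eqref{eq:change}, \eqref{eq:row} and \eqref{eq:offset}, for each fixed $\delta\in(0,1)$ the true conditional law satisfies
\begin{equation}\label{eq:transfer}
\Pr(H)\le P^\circ(H)^{1-\delta}e^{o(N_i)}.
\end{equation}
If $i\notin T^*$, then $N_i=\log n$ and $R_i$ is the supremum of $\Lambda$ over a family of type (F2). Applying \eqref{eq:wilks} with $\gamma/4$ gives $P^\circ(R_i>h_n)\le n^{-1-\gamma/2}$ for large $n$. Hence $\Pr(R_i>h_n)=o(1/n)$.

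Let $i\in T^*$. By \eqref{eq:lip}, \eqref{eq:row} and \eqref{eq:offset},
\[
I^\circ:=\sum_{j\in T_i}\kl(m^\circ_{ij},\bar l_{ij})=(1+o(1))I_i.
\]
For $t\in[0,1]$, let $Y_t$ be the objective defining $R_i$, evaluated at $t\vs_i^*$. Then $R_i\ge Y_t$.

For a bounded log likelihood ratio $X=\ell_y(z')-\ell_y(z)$, we have $1-\E_ze^{X/2}=\E_z(e^{X/2}-1)^2/2\ge c\,\kl(z,z')$. So $P^\circ(Y_1\le h_n)\le\exp(h_n/2-cI^\circ)$. By \eqref{eq:transfer}, there is a constant $c_2$ such that $\Pr(R_i\le h_n)\le n^{-2}$ whenever $I_i>c_2\log n$.

If $I_i\le c_2\log n$, then $\|\vs_i^*\|=o(1)$ by \eqref{eq:alpha}. Choose $t=(h_n/I^\circ)^{1/2}\in[c,1)$ and $\theta=(1-t)/t$. Markov's inequality for $e^{-\theta Y_t}$, and \eqref{eq:local} with $(\theta_1,\theta_2)=(1,-\theta)$, give
\begin{align*}
P^\circ(Y_t\le h_n)&\le\exp\big[\theta h_n+\{(1-\theta t)^2-1+\theta t^2+o(1)\}I^\circ\big]\\
&=\exp\{-(\sqrt{I^\circ}-\sqrt{h_n})^2+o(\log n)\}.
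\end{align*}
For large $n$, $\sqrt{I^\circ}\ge(1+\epsilon/4)(\sqrt{\log n}+\sqrt{\log k})$, while $\sqrt{h_n}\le(1+\epsilon/8)\sqrt{\log n}$. The last display is therefore at most $k^{-1}n^{-\epsilon^2/64+o(1)}$. Taking $\delta$ small in \eqref{eq:transfer} gives $\Pr(R_i\le h_n)=o(1/k)$. A union bound over all nodes, including the exceptional events of Steps 1 and 2, completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $T^*$ be a uniform $k$-subset of $\cN$, and set $\vs_i^*=t$ on $T^*$. Only pairs inside $\cN$ are informative. This is the hidden community model on $n'=|\cN|$ nodes, with $P=p(\cdot\mid t^2)$ and $Q=p(\cdot\mid0)$. Here $I_{\min}=I:=(k-1)\kl(t^2,0)$. Choose $t$ so that $I$ equals the relevant bound in the proposition. Since $I=O(\log n)=o(k\rho)$, this is possible with $t\to0$.

The log likelihood ratio is bounded, so Lemma 1 and Theorems 1 and 2 of \citet{HWX} apply. They state that $\E|\check T\triangle T^*|=o(k)$ requires $\liminf I/\log(n'/k)\ge2$. Exact recovery requires this and also
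\begin{equation}\label{eq:hwx}
\liminf\frac1{\log n'}\sup_{\theta\in\R}\big\{\theta\log(n'/k)-k\log\E_Q(dP/dQ)^\theta\big\}\ge1.
\end{equation}
As $n'\asymp n$, the first claim follows.

Suppose exact recovery is possible with $I=(1-\epsilon)I_{\rm ex}$, and put $v=\log(n/k)$. Then $I\ge(2-o(1))v$, so $I_{\rm ex}=(\sqrt{\log n}+\sqrt{\log k})^2$ for large $n$. Since $0\le\log(n'/k)\le k\,\kl(t^2,0)$, the concave function in \eqref{eq:hwx} is maximized in $[0,1]$. By \eqref{eq:local}, its maximum is at most $g(\sqrt I)^2+o(\log n)$, where $g(r)=(r+v/r)/2$. We have $g(\sqrt{I_{\rm ex}})=\sqrt{\log n}$, and $g'\ge1/4-o(1)$ on $[\sqrt I,\sqrt{I_{\rm ex}}]$. Thus $g(\sqrt I)\le(1-\epsilon/9)\sqrt{\log n}$ for large $n$, which contradicts \eqref{eq:hwx}.
\end{proof}

\end{document}
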